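# ON OPTIMIZING THE TWO DECISIONS OF A COMPOSITE-ACTION MARKOV DECISION PROCESS IN TURN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contracted linear programming model of a composite-action Markov decision process has a separate family of constraints for each of the two sub-actions. We ask what happens when the two decisions are also optimized separately: one decision rule is frozen, the other is optimized exactly, and the roles are exchanged. This approach always reaches an optimal policy. For $N$ states, two choices per sub-action and discount factor $\beta$, we show that its worst-case number of steps is $N/(1-\beta)$, up to factors polylogarithmic in $1/(1-\beta)$. The lower bound requires $\beta$ to exceed a fixed constant and $N$ to be at least a fixed multiple of $\log\frac{1}{1-\beta}$. When $\beta$ may depend on $N$, the approach can need $2^{\Omega(N)}$ steps from a suitable initial rule, even with two modes, unit switching costs and deterministic transitions. The simplex method solves these deterministic instances in polynomially many pivots.

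**Mathematics Subject Classification.** 90C40, 90C05, 68Q25.

**Keywords.** Markov decision process, composite action, linear programming, alternating optimization.

## 1. Introduction

In many controlled systems a server first changes its working mode and then selects a job. Zhang *et al.* [11] modeled such systems as composite-action Markov decision processes (CMDP). With state space $S$ and sub-action sets of sizes $k_1$ and $k_2$, the Traditional Linear Programming Model (TLPM) has $|S|k_1k_2$ constraints. They showed that a Contracted Linear Programming Model (CLPM) with $|S|(k_1+k_2)$ constraints has the same optimum, provided that all mode changes are possible and their costs satisfy the triangle inequality.

Optimizing one decision at a time is a common method in cooperative control. Nair *et al.* [6] used alternating best responses to find locally optimal policies under partial observation. Bertsekas [1] studied policy iteration that improves one component of the action at a time. He proved that it terminates, possibly at a suboptimal policy.

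Iteration counts are better understood for ordinary policy iteration. Ye [10] proved a strongly polynomial bound for a fixed discount factor, which Hansen *et al.* [4] and Scherrer [9] improved. Fearnley [2] adapted a binary counter of Friedmann [3] to obtain an exponential lower bound, and Hollanders *et al.* [5] extended it to discounted rewards. For deterministic processes, Post and Ye [7] proved that the simplex method with Dantzig's rule is strongly polynomial. Zhong and Ye [12] recently proved that Howard's policy iteration is exponential on this class. These lower bounds concern updates computed from the values of the previous policy. They do not cover steps that solve a whole subproblem to optimality.

The form of the CLPM model suggests the following question. Since each sub-action has its own constraints, can the process be solved by optimizing the two sub-actions in turn, and how many steps does this take? Put $H=1/(1-\beta)$. We prove three results.

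1. The alternating approach is always correct and needs at most $2+2|S|(\min\{k_1,k_2\}-1)\lceil H\ln H\rceil$ steps.
2. For $k_1=k_2=2$, $H\ge4400$ and $N\ge256\log_2H$, some process with at most $N$ states needs $\Omega(NH/\log^2H)$ steps from a suitable initial rule.
3. For $H$ exponential in $|S|$, some deterministic process needs $2^{\Omega(|S|)}$ steps from a suitable initial rule.

The first result adapts the action elimination argument of [4, 9, 10]. The lower bounds are the main contribution. We know of no earlier bounds of this kind for exact alternation in a fully observed process with sequential decisions. The use of a binary counter goes back to [2, 3], and the idea of keeping several groups of bits in a deterministic process comes from [12]. Our counter has to withstand exact optimization at every step, and we join many copies of it so that their running times add.

Section 2 formulates the process and Section 3 defines the alternating approach. Section 4 proves the bounds, Section 5 compares them, and Section 6 concludes.

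## 2. The model and its two decision rules

### 2.1. Formulation

A CMDP process has a finite state space $S=S_1\times S_2$. We call the first component of a state $(i,z)$ its *mode*. A decision epoch has two parts.

- A first sub-action $a_1\in A_1(i)$ earns $r_1(i,z;a_1)$ and leads to the *interim state* $(j,z)$, where $j=F(i,a_1)$.
- A second sub-action $a_2\in A_2(z)$ earns $r_2(j,z;a_2)$ and leads to the state $(j,z')$ with probability $P(z'\mid j,z;a_2)$.

Rewards are discounted by $\beta\in(0,1)$ once per epoch. Let $k_1$ and $k_2$ be the largest sizes of the sets $A_1(i)$ and $A_2(z)$.

A *first rule* $\pi_1$ assigns a first sub-action to every state. A *second rule* $\pi_2$ assigns a second sub-action to every interim state. A pair of rules has values $V$ on states and $W$ on interim states. The pair is *optimal* if these equal the optimal values $V^*$ and $W^*$.

Our lower bounds use a small class of processes. A CMDP process is *elementary* if:

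- there are two modes, and the first sub-action selects the next mode;
- changing the mode costs 1 and keeping it costs 0;
- there are two second sub-actions, and $P$ does not depend on the mode.

Elementary processes satisfy both conditions of [11, Theorem 4.2], so the CLPM model is exact for them.

### 2.2. An illustrative example

Let $S_2$ be a single point, and let the modes and the second sub-actions be 0 and 1. Mode changes are free. The reward in mode $j$ is 1 if $j=a_2=0$, it is 2 if $j=a_2=1$, and it is 0 otherwise.

The TLPM model attaches both sub-actions to the state before the mode change. In that representation, the policy that always selects $(0,0)$ cannot be improved by changing only its first components or only its second components. Yet it earns half of the optimal value.

The CLPM model attaches the second sub-action to the mode in which it is performed, as our second rule does. Optimizing that rule from every interim state selects $a_2=1$ in mode 1, although this mode is not yet used. The next optimization of the first rule then moves to mode 1.

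## 3. Two restricted linear programming models for CMDP processes

Consider the constraints

$$V(i,z)\ge r_1(i,z;a_1)+W(F(i,a_1),z),\tag{3.1}$$

$$W(j,z)\ge r_2(j,z;a_2)+\beta\sum_{z'\in S_2}P(z'\mid j,z;a_2)V(j,z').\tag{3.2}$$

Identifying $W$ with $V$ gives the constraints of the CLPM model. We keep the two vectors separate, so no condition on $r_1$ is needed. Both of the following models minimize the sum of all entries of $V$ and $W$.

- *First restricted model, given $\pi_2$:* impose all constraints (3.1), and impose (3.2) only for $a_2=\pi_2(j,z)$.
- *Second restricted model, given $\pi_1$:* impose all constraints (3.2), and impose (3.1) only for $a_1=\pi_1(i,z)$.

By standard discounted theory [8, Chapter 6], each model has a unique optimal solution, namely the optimal values of the process in which the given rule is frozen. A *best response* selects a tight constraint of the complete family at every state or interim state, respectively.

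The *alternating approach* starts from a second rule. At steps $t=1,3,5,\dots$ it replaces the first rule by a best response. At steps $t=2,4,6,\dots$ it does the same for the second rule. Ties are broken arbitrarily.

Let $(V^t,W^t)$ be the values after step $t$, and let $T$ be the first step after which the pair is optimal. The values never decrease, because keeping the current rule is always possible. In particular, they are constant from step $T$ onward.

## 4. Theoretical analysis of the alternating approach

### 4.1. Convergence and an upper bound

The first theorem bounds the number of steps in terms of the smaller sub-action set.

**Theorem 4.1.** *For every CMDP process and every initial rule,*

$$T\le2+2|S|(\min\{k_1,k_2\}-1)\lceil H\ln H\rceil.$$

*Proof.* Let $e_t=\max\{\|V^*-V^t\|_\infty,\|W^*-W^t\|_\infty\}$. This sequence is nonincreasing. The Bellman equation for the rule just optimized gives

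$$\|V^*-V^t\|_\infty\le\|W^*-W^t\|_\infty\quad(t\text{ odd}),$$

$$\|W^*-W^t\|_\infty\le\beta\|V^*-V^t\|_\infty\quad(t\text{ even}).$$

Hence $e_{t+1}\le\beta e_t$ for even $t$, and $e_{t+2}\le\beta e_t$ for all $t$.

Define the *loss* of a choice as the slack of its constraint (3.1) or (3.2) at $(V^*,W^*)$. The values of any pair fall short of the optimal values by the expected discounted sum of its losses. In particular, every choice used after step $t$ has loss at most $e_t$.

Suppose that $e_t>0$. The best response at step $t$ is at least as good as a response whose losses are all zero. Therefore the frozen rule contains a choice with loss at least $e_t/H$. Put $q=\lceil H\ln H\rceil$. Since $\beta^q<1/H$, this choice is not used after any step $s\ge t+2q$.

Take $t_0\in\{1,2\}$ so that the rule with the smaller $k_i$ is frozen at step $t_0$. While the error is positive, steps $t_0,t_0+2q,t_0+4q,\dots$ yield distinct choices of positive loss for that rule. There are at most $|S|(\min\{k_1,k_2\}-1)$ such choices, which proves the bound. □

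### 4.2. Reduction to processes with two owners

A *two-owner process* is a discounted Markov decision process with at most two actions per state, in which every state belongs to player 1 or player 2. We call its states *nodes*. Both players maximize the same reward.

The players take turns, with player 1 first. The mover selects a policy that is optimal from every node, given the frozen choices of the other player. The next lemma transfers lower bounds from these processes to CMDP processes.

**Lemma 4.2.** *Take a two-owner process with node set $X$, discount factor $\beta^2$ and initial choices for player 2. There is an elementary CMDP process with $4|X|$ states, discount factor $\beta$ and an initial second rule with the following property. Every run of the alternating approach induces a run of the two-owner process, whose value at node $\xi$ after turn $t$ is $V^t(0,\xi)$. The construction preserves deterministic transitions.*

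*Proof.* Give every node the actions 0 and 1, duplicating an action if necessary. Let $r(\xi,a)$ be the rewards. Put $S_1=\{0,1\}$ and $S_2=X\cup\{\bar\xi:\xi\in X\}$.

From $\xi$, the second sub-action $a$ leads to $\bar\zeta$ with the probability that action $a$ leads to $\zeta$ in the given process. From $\bar\zeta$, both sub-actions lead to $\zeta$. Define

$$\begin{aligned}
r_2(j,\bar\xi;a)&=-\Omega j,\\
r_2(j,\xi;a)&=r(\xi,j)+(1+\beta)j-\Omega|a-j| &&\text{if player 1 owns }\xi,\\
r_2(j,\xi;a)&=r(\xi,a)-\Omega j &&\text{if player 2 owns }\xi,
\end{aligned}$$

where $R=(\max|r|+3)H$ and $\Omega=3R$.

Call a first rule *regular* if it selects mode 0 everywhere except possibly at nodes of player 1. Call a second rule *regular* if it selects $a=j$ at every node of player 1. Against a regular rule, an irregular choice is worth at most $R-\Omega<-R$. A regular response is worth at least $-R$ at the same place. Hence every best response to a regular rule is regular.

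Under a regular pair, the process moves from $(0,\xi)$ to a state $(0,\zeta)$ in two epochs. It imitates action $\pi_1(0,\xi)$ if player 1 owns $\xi$, and action $\pi_2(0,\xi)$ otherwise. The term $(1+\beta)j$ exactly refunds the two mode changes. Thus $V(0,\xi)$ is the value of the induced policy.

Every policy of either player is induced by a regular rule, so best responses induce best responses. It remains to start from a regular second rule that induces the given initial choices. □

### 4.3. A deterministic counter

The counter has four rings, used in rotation. At each turn the mover closes a cycle whose reward exceeds that of the preceding cycle by one. In the same turn, the mover's optimal choices in the next ring block certain branches. The best cycle left to the other player is then better by exactly one again.

Fix $n\ge2$ and a discount factor $\alpha$, and put

$$K=2^n,\qquad M=20K,\qquad\theta=\alpha^6,\qquad\gamma=\alpha^{5n+1}.$$

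We assume that

$$0<1-\alpha\le\frac1{25K(5n+1)},\qquad\text{so that}\qquad0<1-\theta\le1-\gamma\le\frac1{25K}.\tag{4.1}$$

The rings are indexed by $j$ modulo 4. Ring $j$ has a *root* $h_{j,0}$ and levels $k=1,\dots,n$. Level $k$ contains a *head* $h_{j,k}$, two *tests* $p_{j,k},p'_{j,k}$, two *gates* $g_{j,k},g'_{j,k}$ and two *selectors* $c_{j,k},c'_{j,k}$.

One player is the *holder* of rings 0 and 2, and the other is the holder of rings 1 and 3. The holder of a ring owns its heads and gates. The other player owns its root, tests and selectors. Table 1 lists the arcs.

**Table 1.** Arcs of ring $j$. A number in brackets is the bonus $f$ of the arc. All other bonuses are zero.

| Node | Height | First arc | Second arc |
|---|---|---|---|
| $h_{j,k}$ | $5k$ | enter: $p_{j,k}$ | skip: $h_{j,k-1}$ |
| $p_{j,k}$ | $5k-1$ | pass: $g_{j,k}$ | backward: $h_{j-1,0}$ $[2^{k-1}]$ |
| $g_{j,k}$ | $5k-2$ | pass: $p'_{j,k}$ | divert: $c_{j,k}$ |
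| $c_{j,k}$ | $5k-3$ | forward: $h_{j+1,0}$ $[2^{k+1}]$ | backward: $h_{j-1,k}$ $[3/2]$ |
| $p'_{j,k}$ | $5k-3$ | pass: $g'_{j,k}$ | backward: $h_{j-1,k}$ $[3/2]$ |
| $g'_{j,k}$ | $5k-4$ | pass: $h_{j,k-1}$ $[2^{k-1}]$ | divert: $c'_{j,k}$ |
| $c'_{j,k}$ | $5k-5$ | forward: $h_{j+1,0}$ $[2^{k+1}-\frac12]$ | backward: $h_{j-1,0}$ $[2^k]$ |
| $h_{j,0}$ | $0$ | forward: $h_{j+1,0}$ | return: $h_{j,n}$ |

There are also two output nodes $o,o'$ of height 1, owned by the holder of ring 1. Both have an arc to $h_{3,0}$ with bonus 0. The node $o$ has a second arc to $h_{1,0}$ with bonus $-M$.

Forward and backward arcs are called *exits*. Their bonuses lie in $[0,2K]$. Arcs that are neither exits nor returns are *ordinary*. Given values $U$, an arc ending at $\zeta$ is worth

$$\begin{cases}
f+U(\zeta)&\text{if it is ordinary},\\
f-M+\theta U(\zeta)&\text{if it is an exit},\\
\gamma\delta_j+\gamma U(\zeta)&\text{if it is the return of ring }j.
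\end{cases}\tag{4.2}$$

Here $\delta_1=\delta_2=\delta_3=0$, and $\delta_0=\delta$ is a parameter called the *input*. The *output* is $\Delta=U(o)-U(o')$.

This system is a rescaled deterministic process with the single discount factor $\alpha$. To see this, let $\ell$ denote height. By (4.2), an arc from $\xi$ to $\zeta$ is worth $r+\alpha^eU(\zeta)$ for some reward $r$ and some $e\in\{0,6,5n+1\}$. Replace it by a path of $e+\ell(\xi)-\ell(\zeta)\ge1$ unit arcs, with reward $\alpha^{\ell(\xi)}r$ on the first arc and zero on the others. The value of $\xi$ in the resulting process is $\alpha^{\ell(\xi)}U(\xi)$.

Paths with the same endpoint share their interior nodes, each of which has one action. Paths into heads have length at most 5, paths into roots have length at most $5n+5$, and all others have length 1. Returns also have length 1. The number of nodes is therefore at most

$$4\bigl(7n+1+4n+(5n+4)\bigr)+2=64n+22.\tag{4.3}$$

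Let $0\le x<K$, and put $j=x\bmod4$ and $y=(x-1)\bmod K$. Bit $k$ of an integer is its binary digit of weight $2^{k-1}$. The counter is in *position $x$* if the following conditions hold.

- **(P0)** In ring $j$, the root returns and the selectors go backward. Both tests of level $k$ pass if and only if bit $k$ of $x$ is 1.
- **(P1)** In ring $j+1$, the heads enter and the gates divert.
- **(P2)** In ring $j+2$, the root and the selectors go forward, and the tests pass.
- **(P3)** In ring $j+3$, the head of level $k$ enters if and only if bit $k$ of $y$ is 1. In these levels both gates pass.
- **(P4)** The node $o$ points to $h_{3,0}$ if $j=0$, and to $h_{1,0}$ if $j=2$.

These conditions involve only the choices of the player who does not hold ring $j$. The input is *admissible* for $x$ if

$$|\delta|\le3K\qquad\text{and}\qquad x+\delta_j\ge y+\delta_{j-1}+1.\tag{4.4}$$

In particular, input 0 is admissible for every $x\ne0$. The next lemma shows that an exact optimization advances the counter by one.

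**Lemma 4.3.** *Let the counter be in position $x$ with an admissible input. After any best response of the holder of ring $j$:*

1. *the counter is in position $(x+1)\bmod K$;*
2. *the root of ring $j$ has value $v=\gamma(x+\delta_j)/(1-\gamma)$, and the other roots have smaller values;*
3. *$10K\le\Delta\le30K$ if $j=1$, $-30K\le\Delta\le0$ if $j=2$, and $\Delta=0$ otherwise.*

*Proof.* We evaluate a response that realizes position $(x+1)\bmod K$, making the choices left open by that position greedily. We show that every prescribed choice is strictly better than its alternative. The computed values then solve the mover's Bellman equation. That solution is unique, so every best response makes the prescribed choices.

Put $u=U-v$ and $\mu=M+(1-\theta)v$. By (4.1) and (4.4),

$$16K\le\mu\le24K,\qquad(1-\gamma)\mu\le\tfrac{24}{25}<\gamma.\tag{4.5}$$

In terms of $u$, an exit to $\zeta$ is worth $f-\mu+\theta u(\zeta)$. The return of ring $i$ is worth $\gamma(\delta_i-\delta_j-x+u(h_{i,n}))$.

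*Values in rings $j$ and $j+3$.* The response closes ring $j$ through exactly the levels at which $x$ has bit 1. Hence

$$u(h_{j,k})=s_k:=x\bmod2^k\qquad(0\le k\le n).$$

A path starting in ring $j+3$ collects between 0 and $K$ on ordinary arcs and then takes a forward exit to $h_{j,0}$. Thus

$$-\mu\le u\le-\mu+3K\quad\text{on ring }j+3.\tag{4.6}$$

Moreover, $u(h_{j+3,0})=-\mu$, and $u(h_{j+3,n})=y-\mu$ by (P3).

*Choices in ring $j+2$.* Put $w=-(1+\theta)\mu$. The root has value $w$. In level $k$, the nodes $h,p,g,c$ have value $w+2^{k+1}$, and the nodes $p',g',c'$ have value $w+2^{k+1}-\frac12$.

Skipping at the head gives at most $w+2^k$. Passing at $g$ gives $w+2^{k+1}-\frac12$. Passing at $g'$ gives at most $w+3\cdot2^{k-1}$. Hence entering and diverting are strictly better.

Since $\theta\ge0.99$, every exit into ring $j+2$ is worth at most

$$2K-\mu+\theta(w+2K)<-\mu-20K.\tag{4.7}$$

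*Choices in ring $j+3$.* Its backward exits lead into ring $j+2$. By (4.6) and (4.7), the tests strictly prefer to pass and the selectors strictly prefer to go forward. By (4.4) and (4.5), the return is worth

$$\gamma(\delta_{j-1}-\delta_j-x+y-\mu)\le-\gamma(1+\mu)<-\mu.$$

So the root also strictly prefers to go forward.

*Choices in ring $j+1$.* The backward exits of level $k$ are worth

$$2^{k-1}-\mu\ \text{ at }p,\qquad\tfrac32+\theta s_k-\mu\ \text{ at }c\text{ and }p',\qquad2^k-\mu\ \text{ at }c'.$$

These numbers lie in $[-\mu,-\mu+2K]$. By (4.7), the selectors strictly prefer to go backward.

The gates divert by (P1). Therefore $p$ passes exactly when $\frac32+\theta s_k>2^{k-1}$, and $p'$ passes exactly when $\frac32+\theta s_k<2^k$. Since $s_k$ is an integer and $0\le(1-\theta)s_k<\frac12$, there are no ties. Both tests pass exactly when

$$2^{k-1}\le s_k+1\le2^k-1.$$

This says that bit $k$ of $(x+1)\bmod K$ is 1.

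The top head enters, so its value lies in $[-\mu,-\mu+2K]$. The return then gives

$$-\mu-4K\le u(h_{j+1,0})\le-\mu+6K.\tag{4.8}$$

By (4.7), this is strictly better than the forward exit.

*Choices in ring $j$.* By (P0), every available exit leads into ring $j+3$. It is worth less than zero by (4.5) and (4.6).

If bit $k$ of $x$ is 1, entering and passing give $s_k>s_{k-1}\ge0$. These choices are therefore strictly best.

If bit $k$ is 0, one of the two tests takes its exit. Entering then ends in an exit without collecting a bonus on an ordinary arc, whatever the gates do. So skipping is strictly best. In such a level we choose greedily at $g'$ and then at $g$. None of the values computed above depends on these two choices.

*The output.* Let $d=u(h_{1,0})-u(h_{3,0})$.

- If $j=1$, then $d=(1+\theta)\mu\in[31K,48K]$. The node $o$ strictly prefers $h_{1,0}$, and $\Delta=d-M\in[11K,28K]$.
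- If $j=2$, then $d\in[-6K,4K]$ by (4.8). By (P4), $\Delta=d-M\in[-26K,-16K]$.
- If $j=3$, then $d<0$. The node $o$ strictly prefers $h_{3,0}$, and $\Delta=0$.
- If $j=0$, then $\Delta=0$ by (P4).

This proves assertions 1 and 3. The roots of rings $j+1$, $j+2$ and $j+3$ all have $u<0$, which proves assertion 2. □

We also need the output to remain zero after the counter has finished.

**Lemma 4.4.** *Suppose that the holder of ring 3 moves in position $K-1$, and that the input is 0 at this and all later turns. Then the output is 0 after each of these turns.*

*Proof.* After the first of these turns, $o$ points to $h_{3,0}$ and $U(h_{3,0})=v^*:=\gamma(K-1)/(1-\gamma)$. This value cannot decrease, because the input no longer changes.

Assign the number $v^*+2^k-1$ to every node of level $k$, and $v^*$ to every root. By (4.2), no arc of Table 1 is worth more than the number assigned to its starting node. These numbers therefore bound the values of every policy from above. Hence $U(h_{1,0})-M<v^*\le U(h_{3,0})$ at all later turns, and $o$ never changes its choice. □

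### 4.4. The lower bound

A counter with input 0 cannot advance from $K-1$ to 0, since that would lower its values. A positive input makes this step possible. We now let each counter supply the input of the next, so that the counters finish one after another.

**Theorem 4.5.** *Let $n\ge2$, $m\ge1$ and $H\ge100(5n+1)2^n$. There is an elementary CMDP process with discount factor $\beta=1-1/H$ and at most $m(256n+88)$ states, together with an initial second rule, such that*

$$T\ge m(2^n-3)+2$$

*for every way of breaking ties. If $m=1$, all transitions are deterministic.*

*Proof.* We build a two-owner process with discount factor $B=\beta^2$ from counters numbered $0,\dots,m-1$. Counter $i$ is built with parameter $\alpha_i$, where $\alpha_0=B$ and $\alpha_i=2B-1$ for $i\ge1$. Condition (4.1) holds because $1-\alpha_i\le4/H$.

Let $\gamma_i=\alpha_i^{5n+1}$. Multiply the rewards of counter $i$, taken with input 0, by $\sigma_i$, where

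$$\sigma_0=1,\qquad\sigma_i=10(1-B)\alpha_{i-1}\sigma_{i-1}/\gamma_i.$$

Counter 0 remains deterministic. In counter $i\ge1$, each unit arc leads to its usual endpoint with probability $\alpha_i/B$. With the remaining probability $(1-B)/B$, it leads to the output node $o'_{i-1}$ of counter $i-1$. The only exception is the return of ring 0, which leads to $o_{i-1}$ in place of $o'_{i-1}$.

Let $Y$ be the value function after some turn. For $i\ge1$, subtract the constant $Y(o'_{i-1})/2$ from the values in counter $i$. Since $1-\alpha_i=2(1-B)$, this cancels the contribution of the random jumps in every Bellman equation, except for an extra reward on the exceptional return. If $\Delta_{i-1}$ is the output of counter $i-1$ after this turn, the extra reward is

$$(1-B)\bigl(Y(o_{i-1})-Y(o'_{i-1})\bigr)=(1-B)\sigma_{i-1}\alpha_{i-1}\Delta_{i-1}=\sigma_i\gamma_i\frac{\Delta_{i-1}}{10}.$$

Thus the mover's choices in counter $i$ form a best response in the deterministic counter with input $\delta=\Delta_{i-1}/10$. Counter 0 always has input 0.

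Put

$$x_i(t)=(t+3i)\bmod K,\qquad T_i=K-1+i(K-3).$$

Note that $x_i(T_i)=K-1$. In counter $i$, let player 1 hold ring $x_i(1)\bmod4$, and let the initial choices of player 2 realize position $x_i(1)$. We prove the following claim by induction on $i$.

*At every turn $t\le T_i$, counter $i$ starts in position $x_i(t)$ and has an admissible input. After every turn $t\ge T_i$, its output is 0.*

For $i=0$, the positions are $1,\dots,K-1$, and Lemmas 4.3 and 4.4 give the claim.

Let $i\ge1$, and first take $t\le T_{i-1}$. Assertion 3 of Lemma 4.3, applied to counter $i-1$, gives three cases.

- If $x_i(t)\equiv0\pmod4$, then $x_{i-1}(t)\equiv1$, so $K\le\delta\le3K$.
- If $x_i(t)\equiv1\pmod4$, then $x_{i-1}(t)\equiv2$, so $-3K\le\delta\le0$.
- Otherwise $\delta=0$ and $x_i(t)\ne0$.

Condition (4.4) holds in each case. For $t>T_{i-1}$ the input is 0. On the range $T_{i-1}<t\le T_i$, the number $x_i(t)$ runs through $3,\dots,K-1$, so this input is admissible too. Repeated use of Lemma 4.3, followed by Lemma 4.4, proves the claim.

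By assertion 2 of Lemma 4.3, the most valuable root of the last counter changes at each of the turns $2,\dots,T_{m-1}$. Hence the value function changes at each of these turns. Lemma 4.2 and (4.3) now give an elementary CMDP process of the stated size with

$$T\ge T_{m-1}=m(K-3)+2.$$

For $m=1$ there are no random transitions. □

## 5. Comparison of the bounds and of the solution approaches

We first compare the upper and lower bounds for a prescribed discount factor. Let $T_{\max}(N,\beta)$ be the largest value of $T$ over all CMDP processes with at most $N$ states, $k_1=k_2=2$ and discount factor $\beta$, and over all runs of the alternating approach.

**Corollary 5.1.** *If $H\ge4400$ and $N\ge256\log_2H$, then*

$$2^{-21}\frac{NH}{(\log_2H)^2}\le T_{\max}(N,\beta)\le2+2N\lceil H\ln H\rceil.$$

*The lower bound holds already for elementary processes.*

*Proof.* The upper bound is Theorem 4.1. Let $n\ge2$ be the largest integer with $100(5n+1)2^n\le H$. Then $n\le\log_2H-10$, and the maximality of $n$ gives

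$$2^n-3\ge\frac{2^n}{4}>\frac{H}{800(5n+6)}\ge\frac{H}{4000\log_2H}.$$

Take $m=\lfloor N/(256\log_2H)\rfloor$. Then $m\ge N/(512\log_2H)$ and $m(256n+88)\le N$. Theorem 4.5 gives the result, since $4000\cdot512<2^{21}$. □

We next compare the alternating approach with solving the TLPM model directly. Post and Ye [7] proved the following bound for a deterministic Markov decision process with $N$ states, $A$ state-action pairs and a uniform discount factor. On the dual of its value linear program, the simplex method with Dantzig's rule makes $O(N^3A^2\log^2N)$ pivots from any initial policy.

**Corollary 5.2.** *For every $n\ge2$ there is a deterministic elementary CMDP process with at most $256n+88$ states and $H=100(5n+1)2^n$, whose data are rationals of $O(n^2)$ bits each, such that:*

1. *from a suitable initial rule, the alternating approach needs at least $2^n-1$ steps;*
2. *from any initial policy, Dantzig's rule solves the dual of the TLPM model in $O(n^5\log^2n)$ pivots.*

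*Proof.* Apply Theorem 4.5 with $m=1$. The number $\beta$ has $O(n)$ bits, and the rewards involve powers of $\beta$ with exponent $O(n)$. The TLPM model belongs to a deterministic process with four actions per state, so the bound of [7] applies. □

Thus the number of linear programs solved by the alternating approach can be exponentially larger than the number of single pivots needed for the whole problem.

## 6. Conclusions

Attaching the second sub-action to the interim state, as the CLPM model does, makes it correct to optimize the two decisions in turn. The resulting approach can nevertheless be slow. For two choices per sub-action, and in the range of Corollary 5.1, its worst-case number of steps is $|S|/(1-\beta)$ up to logarithmic factors. When the discount factor is part of the input, the number of steps can be exponential even for deterministic processes with two modes and unit switching costs.

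Our bounds differ by a factor of order $\log^3H$. We have not determined whether the factor $\min\{k_1,k_2\}$ in Theorem 4.1 is necessary for larger sub-action sets. The lower bounds use constructed instances and initial rules, so the behavior of the approach on queueing models with monotone structure also remains to be studied.
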